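# How many variables does a linear Cavity Master Equation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Cavity Master Equation replaces the probability of a continuous time spin history by a linear evolution with one hidden state. We ask how much is gained by allowing $D$ hidden states with arbitrary time-dependent coefficients. Fix a time window and require total variation error $e^{-\ell}$ in the cavity message. We prove that

$$\log D=\Theta\!\left(\frac{\ell\,\log\log \ell}{(\log \ell)^2}\right)\qquad(\ell\to\infty)$$

is necessary and sufficient. Sufficiency holds on every tree of bounded degree, for all temperatures and initial conditions. Necessity holds for equilibrium Glauber dynamics at almost every temperature, when all degrees are also at least three and the couplings are bounded away from zero. Couplings and fields are bounded throughout. The result covers the ferromagnet, the random field model and the $\pm J$ spin glass on the Bethe lattice. In this setting the best linear closure converges faster than any power of $D$, but only barely, and no such closure converges exponentially.

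## I. Introduction

The cavity method owes its success in equilibrium to the small size of its messages. For Ising spins on a tree, one number summarizes an entire branch. In dynamics the method remains exact on trees, but a message becomes the probability of one spin history given another [1,2]. Any practical use requires a compression of this object.

For discrete time, Del Ferraro and Aurell proposed a Markov approximation [3]. For continuous time, Aurell, Del Ferraro, Domínguez and Mulet [4] described histories as Random Point Processes. They discarded the dependence of the effective flip rate on the past and obtained the Cavity Master Equation (CME). It was later extended to groups of spins [5] and rederived with a different closure [6]. Finite-memory closures for other continuous time systems are studied in [7].

A systematic way to restore memory is to write the message as a product of $D\times D$ matrices [8,9]. This ansatz has been applied to steady states and to small time steps, with an error reported to decay typically exponentially in $D$ [10]. The evidence for that rate is numerical and heuristic.

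The closest rigorous results that we know of concern quantum systems. Vilkoviskiy and Abanin give upper bounds for a spin in a bosonic bath [11]. Mackay, Kim, Vu and Kuwahara [12] show that a time-independent local evolution, at fixed time and cross-section, has approximate rank $\exp\tilde O(\sqrt\ell)$ across a spatial cut. Designed interactions attain this bound up to logarithms in the exponent. Neither result determines the size of a cavity message on a branching tree.

Here we determine that size up to a constant factor in $\log D$, for equilibrium Glauber dynamics [13] at almost every temperature. The lower bound is proved for the Ising model itself, without designing its interactions. It shows that branching raises the exponent of $\ell$ from $1/2$ to $1-o(1)$.

Section II defines the closures and states the result. Section III collects two tools for handling histories. Sections IV and V prove the upper and lower bounds. Section VI compares the result with the chain and applies it to late times after a quench.

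## II. The Model Dynamics

Consider a link $(ij)$ of a tree with degrees at most $\Delta$. The cavity tree is the part on the side of $i$, rooted at $i$, and $|v|$ denotes depth in it. Its spins flip at the rates

$$r_v=\tfrac12(1-\sigma_vf_v),\qquad f_v=\tanh\beta\Big(h_v+\sum_{u\in\partial v}J_{uv}\sigma_u\Big),\tag{1}$$

with $J_{uv}=J_{vu}$ and $|J_{uv}|,|h_v|\le1$. Spin $j$ follows a prescribed history $X_j$ on $[0,T]$. The initial law $\nu$ of the cavity tree may depend on $\sigma_j(0)$.

The message $\mu(X_i|X_j)$ is the probability density of the history $X_i$. As in [4], $\sum_{X_i}$ is a sum over the initial spin and the number of flips, together with an integral over the flip times.

A *linear closure with $D$ states* attaches to each pair of histories a vector $\rho(t)\in\mathbb R^D$. Its initial value depends on $\sigma_i(0)$ and $\sigma_j(0)$. Between flips,

$$\dot\rho=\mathsf A(t,\sigma_i,\sigma_j)\rho .$$

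At a flip of $i$ or $j$, it is multiplied by $\mathsf B_i(t,\sigma_i,\sigma_j)$ or $\mathsf B_j(t,\sigma_i,\sigma_j)$, evaluated at the spins before the flip. The approximate message is

$$\tilde\mu(X_i|X_j)=\omega(\sigma_i(T),\sigma_j(T))\cdot\rho(T).$$

The vectors $\omega$ are arbitrary, and the matrices are arbitrary bounded measurable functions of $t$. No positivity is required. This is a continuous matrix product in the sense of [14].

Linearity allows the sum over histories to be carried out. Let $p(\sigma_i)\in\mathbb R^D$ be the sum of $\rho(t)$ over histories ending in $\sigma_i$. Between flips of $j$ it satisfies the closed equation

$$\dot p(\sigma_i)=\mathsf A(t,\sigma_i,\sigma_j)\,p(\sigma_i)+\mathsf B_i(t,-\sigma_i,\sigma_j)\,p(-\sigma_i).\tag{2}$$

The CME is Eq. (2) with $D=1$ and

$$\mathsf B_i=-\mathsf A=\sum_{\sigma_{\partial i\setminus j}}r_i\prod_{k\in\partial i\setminus j}p(\sigma_k|\sigma_i).$$

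Any scheme that follows a finite cluster behind $i$ with effective time-dependent rates also belongs to the class. The coefficients may come from nonlinear self-consistency conditions, as they do in the CME.

Let $D(\varepsilon)$ be the least number of states for which

$$\sup_{X_j}\sum_{X_i}\big|\mu(X_i|X_j)-\tilde\mu(X_i|X_j)\big|\le\varepsilon ,\tag{3}$$

and write $\ell=\log(1/\varepsilon)$.

**Theorem.** *Fix $T>0$ and $\Delta$.*

*(a) There are $C,\varepsilon_0>0$, depending only on $T$ and $\Delta$, such that for every cavity tree, every $\beta$, every initial law and all $\varepsilon<\varepsilon_0$,*

$$\log D(\varepsilon)\le C\,\frac{\ell\log\log\ell}{(\log\ell)^2}.$$

*(b) Fix a cavity tree in which every vertex has at least two children, and fix fields and couplings with $|J_{uv}|\ge J_->0$. For Lebesgue almost every $\beta>0$ there are $c,\varepsilon_0>0$ with the following property. If the initial law for $\sigma_j=+1$ is any Gibbs measure at $\beta$ with that boundary spin, then for all $\varepsilon<\varepsilon_0$,*

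$$\log D(\varepsilon)\ge c\,\frac{\ell\log\log\ell}{(\log\ell)^2}.$$

*This holds even if (3) is required only for the constant history $X_j\equiv+1$.*

Under the assumptions of (b), the smallest error attainable with $D$ states is therefore

$$\varepsilon(D)=D^{-\Theta\left((\log\log D)^2/\log\log\log D\right)}.\tag{4}$$

## III. Random Point Processes and Commutators

Give each vertex an independent Poisson clock of rate one, and flip $\sigma_v$ with probability $r_v$ whenever its clock rings. This realizes the dynamics (1).

Deleting the vertices below depth $H$ can change $X_i$ only if the clocks along some path from depth $H$ to the root ring in order. That event has probability at most $(\Delta T)^H/H!$. Finite trees thus approximate the message uniformly in $X_j$ and in the initial configuration.

We let operators act on functions of the spins, with the supremum norm. Let $F_v$ flip spin $v$. Write $\sigma_S=\prod_{v\in S}\sigma_v$ and

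$$\partial_vg=\tfrac12\big(g|_{\sigma_v=1}-g|_{\sigma_v=-1}\big).$$

For constant $X_j$ the generator is $L=\sum_vL_v$, where

$$L_v=r_v(F_v-1)=(f_v-\sigma_v)\partial_v .$$

Two terms $L_u,L_v$ commute unless $u$ and $v$ are adjacent. An operator is *supported* on $S$ if it commutes with $\sigma_v$ and $F_v$ for every $v\notin S$. The following estimate is standard.

**Lemma 1.** *Let $W$ be supported on at most $\Delta+1$ sites, and let $L'$ be a sum of distinct terms $L_v$. With $\kappa=4(\Delta+1)^2$ and $\mathrm{ad}_{L'}W=[L',W]$,*

$$\|\mathrm{ad}_{L'}^aW\|\le\kappa^aa!\,\|W\| .$$

*This also holds for complex $\beta$ with $|\mathrm{Im}\,\beta|<b:=\pi/(4\Delta+4)$.*

*Proof.* Since $|\tanh z|\le1$ for $|\mathrm{Im}\,z|\le\pi/4$, we have $\|L_v\|\le2$. After $l$ commutators, each term is supported on at most $(l+1)(\Delta+1)$ sites. At most $(l+1)(\Delta+1)^2$ of the $L_v$ meet this support, and each multiplies the norm by at most four. ∎

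The series $W(t)=\sum_at^a\,\mathrm{ad}_{L'}^aW/a!$ therefore converges for $|t|<1/\kappa$. For real $t$ in $[0,1/\kappa)$ it satisfies $e^{tL'}W=W(t)e^{tL'}$. In particular, put

$$y_a=\mathrm{ad}_L^a\sigma_i,\qquad y(t)=\sum_a t^ay_a/a!.$$

For $0\le t_1\le\dots\le t_k<1/\kappa$ we obtain

$$\mathbb E[\sigma_i(t_1)\cdots\sigma_i(t_k)\mid\sigma(0)]=y(t_1)\cdots y(t_k)1.\tag{5}$$

This is a matrix identity on finite trees, and it passes to the limit by the two estimates above.

## IV. A Master Equation with Memory

To prove part (a), we cut the tree at a layer where few clocks ring. The spins above the cut are kept exactly, and the effect of those below is expanded in the ring times. Choosing the least active of several cuts is an idea from the area law of Arad, Kitaev, Landau and Vazirani [15], also used in [12].

By Section III we may assume that the tree is finite, at a cost $\varepsilon/2$.

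### A. Choosing the cut

Take integers $\Lambda,n,m$ and $q\ge4\kappa T$. For $1\le d\le\Lambda$, *layer $d$* consists of the vertices of depths $2d$ and $2d+1$. Let $V\ge\Lambda$ bound the number of vertices of depth at most $2\Lambda+1$. Let $\lambda$ bound the mean number of rings in one layer during $[0,T]$.

The layers ring independently, so all of them have more than $n$ rings with probability at most $(e\lambda/n)^{n\Lambda}$. We discard this event. What remains of $\mu$ is $\sum_d\mu_d$, where $\mu_d$ is the contribution of the event that $d$ is the first layer with at most $n$ rings.

Fix $d$, and call the vertices of depth at most $2d$ the *inside*. For $|u|=2d$, the *branch of $u$* is the set of strict descendants of $u$. Each ring in layer $d$ is a *contact* with one branch, and we give it a label and an operator $W$:

- A ring of $u$ is labelled by the spins of the children of $u$. Its operator multiplies by the indicator of these values.
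- A ring of a child $w$ of $u$ is labelled by $(w,\sigma_u)$. Its operator is $1+L_w$, with that value of $\sigma_u$ substituted.

Each branch has at most $2^\Delta+2\Delta$ labels. Each $W$ has norm at most one and is supported on at most $\Delta$ sites. Between contacts, the branch of $u$ evolves with $L^u$, the sum of its terms $L_v$ with $|v|\ge2d+2$.

Given the initial configuration, the density of a complete realization has one factor per vertex. Once the labels are specified, the inside factors do not refer to the branches, and conversely. Hence $\mu_d$ is an integral of an *inside weight* times

$$\mathcal G=\sum_\sigma\nu(\sigma|\eta)\prod_{|u|=2d}\Big[e^{t_1L^u}W_1e^{(t_2-t_1)L^u}W_2\cdots1\Big](\sigma).\tag{6}$$

Here $\eta$ is the initial inside configuration, and each bracket lists the contacts of its own branch.

The inside weight consists of $\nu(\eta)$, the inside factors and the Poisson density of the rings at depth $2d+1$. It would become a probability if the spins read from the branches were drawn by fair coins. Its total mass on our event is therefore at most $2^{\Delta n}$.

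The essential feature of (6) is that it does not record the relative order of contacts in different branches.

### B. Expansion in the contact times

Divide $[0,T]$ into $q$ equal cells. Write $t_l=\bar t_l+x_l$, where $\bar t_l$ is the left end of the cell containing $t_l$. A bracket in (6) becomes

$$e^{\bar t_1L^u}W_1(x_1)\,e^{(\bar t_2-\bar t_1)L^u}W_2(x_2)\cdots1.$$

The exponentials are contractions. By Lemma 1, the part of $\mathcal G$ of total degree $a$ in the offsets $x_l$ is at most

$$\binom{a+n}{n}(\kappa T/q)^a\le2^n(2\kappa T/q)^a.$$

We drop all degrees above $m$. Including the discarded event, the error in (3) is at most

$$(e\lambda/n)^{n\Lambda}+\Lambda\,2^{(\Delta+1)n}(2\kappa T/q)^m.\tag{7}$$

A retained term is specified by a *script*. This consists of $\eta$ and, for each branch, a list of triples (cell, label, exponent) with nondecreasing cells. The total length is at most $n$ and the total exponent at most $m$. The cells are determined by the number of contacts in each pair (branch, cell). The number of scripts is thus at most

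$$2^V(n+1)^{Vq}(2^\Delta+2\Delta)^n\binom{m+n}{n}.$$

The contribution of one script is a linear closure. Its hidden state records the inside configuration, the ring counts of the earlier layers capped at $n+1$, and the number of contacts made so far by each branch. There are at most $2^V(n+2)^{\Lambda+V}$ such states.

Transitions carry the inside weight. A contact matching the next entry of its list receives the additional factor $x^{\text{exponent}}$, and any other contact receives zero. Flips of $i$ go into $\mathsf B_i$. All other transitions and the loss terms go into $\mathsf A$, and $\mathsf B_j=1$. The final vector checks the counters and supplies the Taylor coefficient.

The direct sum over scripts and over $d$ is a closure with

$$\log D\le C\Big[Vq\log(n+2)+n\log\frac{e(m+n)}{n}\Big].\tag{8}$$

Now take $V=q=\lceil\ell^{1/4}\rceil$, which allows $\Lambda=\lfloor c\log\ell\rfloor$ with $c=c(\Delta)>0$. Take $\lambda=TV$ and

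$$n=\lceil C_1\ell/(\log\ell)^2\rceil,\qquad m=\lceil C_1\ell/\log\ell\rceil .$$

For large $C_1$ and $\ell$, each term of (7) is below $\varepsilon/4$. The first term of (8) is $O(\sqrt\ell\log\ell)$ and the second is $O(n\log\log\ell)$. This proves part (a). ∎

## V. The Memory of the Cavity Message

Set $X_j\equiv+1$ and absorb $J_{ij}$ into the field at $i$. We will show that many products $y_{a_1}\cdots y_{a_k}1$, which differ only in the order of their factors, are linearly independent in a quantitative sense. Reversibility then turns this into a bound on $D$.

It helps to view $\sigma_S$ as a configuration with particles on $S$. The operator $y_a$ can send a particle from the root to depth $a$ and leave a marker on the way. A later particle that crosses the marker acquires a minus sign, as in a Jordan–Wigner string. Through these signs the tree remembers the order of the factors.

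### A. Targets and words

Choose a binary subtree rooted at $i$, and name its vertices by binary strings. Fix an integer $s\ge4$.

A *type* is a two-to-one map $\theta:\{s+1,\dots,3s\}\to\{1,\dots,s\}$. There are $(2s)!/2^s\ge(s!)^2$ types. A *target* $\Theta$ is a set of $2^s$ distinct types. The number $R$ of targets satisfies

$$R\ge\big((s!)^2/2^s\big)^{2^s}\ge(s!)^{2^s}.\tag{9}$$

For each target, assign its types in some fixed way to the $2^s$ vertices $u\in\{0,1\}^s$. Below a vertex $u$ of type $\theta$ we build a *block*. It has *gates* $c=0,\dots,s$, each made of three vertices $p_c,v_c,w_c$:

$$p_0=u,\qquad p_c=u1^c0\quad(c\ge1),\qquad v_c=p_c0,\qquad w_c=p_c00 .$$

It also has *tips* $z_0,\dots,z_{3s}$, with $z_l$ at depth $6s+l$. They are obtained by padding the following prefixes with zeros:

- For $0\le c\le s$, the tip $z_c$ has prefix $p_c01$. We call it the *owner* of gate $c$.
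- For $1\le c\le s$, the two tips $z_l$ with $\theta(l)=c$ have prefixes $p_c10$ and $p_c11$.

The *path* of a tip $z$ is the set of its $|z|$ strict ancestors. Only the path of the owner visits $v_c$, and no path visits $w_c$. Two paths share at most $2s+3$ vertices, so

$$\text{the union of two paths has at least }10s-3>9s\text{ vertices.}\tag{10}$$

Let $Z$ be the set of tips of all blocks. Let $B$ be the set of the vertices $p_c$ and $w_c$ of all gates. There are $k=(3s+1)2^s$ tips and $G=(s+1)2^s$ gates. The multiset of tip depths does not depend on $\Theta$. Its sum $N$ satisfies

$$18s^22^s\le N\le36s^22^s,\qquad \log R\le N.$$

A *word* $\mathbf a=(a_1,\dots,a_k)$ is an ordering of this multiset. Define

$$g_{\mathbf a}=y_{a_1}\cdots y_{a_k}1,$$

and let $\mathsf M_{\mathbf a\Theta}(\beta)$ be the coefficient of $\sigma_{Z\cup B}$ in the multilinear polynomial $g_{\mathbf a}$.

### B. Reduction to paths

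For a tip $z$ with path $u_0=i,u_1,\dots,u_{a-1}$, write

$$\mathrm{ad}_{L_{u_{a-1}}}\cdots\mathrm{ad}_{L_{u_0}}\sigma_i=P_z+\sigma_zQ_z,$$

where $P_z$ and $Q_z$ do not involve the site $z$. Let $U$ consist of all path vertices and their neighbours in the cavity tree. Then $U\supset Z\cup B$ and $|U|\le(\Delta+1)N$.

**Lemma 2.** *We have*

$$\Big(\prod_{z\in Z}\partial_z\Big)g_{\mathbf a}=\sum_\varphi Q_{\varphi(1)}\cdots Q_{\varphi(k)}1,\tag{11}$$

*where $\varphi$ runs over the bijections $\{1,\dots,k\}\to Z$ with $|\varphi(l)|=a_l$. In particular, this function depends only on the spins in $U$.*

*Proof.* Expand each $y_a$ into nested commutators with single terms $L_v$. A nonzero term starts with $v=i$, and each later vertex equals or is adjacent to an earlier one. Its vertices therefore form a connected set that contains $i$ and has at most $a\le9s$ elements.

Such a term can involve a tip only if this set contains the whole path of the tip. By (10), it involves at most one tip. To survive all $k$ derivatives, the $k$ factors must be matched bijectively with the tips, and $a_l\ge|\varphi(l)|$.

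Both sides of this inequality sum to $N$, so equality holds for every $l$. Each factor then uses exactly the vertices of its path, necessarily in order of depth. Taking the derivatives gives (11). ∎

### C. The leading order in the couplings

Call a pair of tips $(z,z')$ *linked* if $z$ owns a gate $c$ and $z'\ne z$ lies below $p_c$. Let $I(\varphi)$ count the linked pairs for which $Q_{z'}$ stands to the left of $Q_z$ in (11). Define the integers

$$\chi_{\mathbf a\Theta}=\sum_\varphi(-1)^{I(\varphi)}.$$

**Lemma 3.** *As $\beta\to0$,*

$$\mathsf M_{\mathbf a\Theta}(\beta)=\beta^{N+2G}\big[(-2)^GJ_\Theta\,\chi_{\mathbf a\Theta}+O(\beta)\big],$$

*where $J_\Theta$ is a product of $N+2G$ couplings that does not depend on $\mathbf a$.*

*Proof.* Treat $K_{uv}=\beta J_{uv}$ and $K_v=\beta h_v$ as independent variables. If one of the couplings on the route from $i$ to $z$ vanishes, then $Q_z=0$. So $Q_z$ is divisible by the product of these couplings, and we call the quotient $\hat Q_z$. The factors removed in this way have total degree $N$.

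*Which monomial contributes.* Write

$$L_v=\Big[\tanh\Big(K_v\sigma_v+\sum_uK_{uv}\sigma_u\sigma_v\Big)-1\Big]\sigma_v\partial_v .$$

The operator $\sigma_v\partial_v$ maps each spin monomial to itself or to zero. Thus each $K_{uv}$ comes with a factor $\sigma_u\sigma_v$, and each $K_v$ with a factor $\sigma_v$. The couplings removed from $Q_z$ account for $\sigma_i\sigma_z$.

A monomial in the $K$'s can therefore multiply $\sigma_B$ in $\hat Q_{\varphi(1)}\cdots\hat Q_{\varphi(k)}1$ only if $B$ is exactly the set of vertices that it touches an odd number of times.

From here on, $c$ runs over the gates of all blocks. Put $x_c=K_{p_cv_c}$ and $x_c'=K_{v_cw_c}$. The only variable present that touches $w_c$ is $x_c'$, so the monomial contains $\prod_cx_c'$. The remaining factor must touch all $2G$ vertices $p_c,v_c$. Its degree is at least $G$, with equality only for a perfect matching of these vertices. A forest has at most one perfect matching. Up to degree $2G$, the only possible monomial is therefore $\prod_cx_cx_c'$.

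*Action along one path.* Let $P^{(l)}+\sigma_{u_l}Q^{(l)}$ be the result of the first $l$ commutators, with $u_a=z$ and $Q^{(0)}=1$. Let $\gamma_l=\partial_{u_{l+1}}f_{u_l}$. Abbreviating $\sigma=\sigma_{u_l}$ and $\partial=\partial_{u_l}$, one more commutator gives

$$Q^{(l+1)}=[\gamma_l,P^{(l)}]\,\partial+\gamma_lQ^{(l)}\,\partial\sigma-Q^{(l)}\gamma_l\,\sigma\partial .$$

Consequently,

$$Q^{(l+1)}\sigma_S=\begin{cases}\ \ \gamma_lQ^{(l)}\sigma_S&\text{if }u_l\notin S,\\-\gamma_lQ^{(l)}\sigma_S&\text{if }u_l\in S\text{ and }\gamma_l\text{ does not depend on the spins.}\end{cases}\tag{12}$$

Explicitly, $\gamma_l=\frac12[\tanh(\zeta+K)-\tanh(\zeta-K)]$, where $K=K_{u_lu_{l+1}}$ and $\zeta$ is the rest of the local field. This is even in $\zeta$. It is therefore independent of the spins when the field and all couplings off the route vanish at $u_l$.

*The coefficient.* Work modulo the ideal generated by the squares $x_c^2$, $x_c'^2$ and all other variables. Then $\gamma_l/K\equiv1-\zeta^2$. This equals $1$ except at $u_l=v_c$, where it equals $1-2m_c$ with

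$$m_c=x_cx_c'\,\sigma_{p_c}\sigma_{w_c}.$$

Let $\Gamma$ be a set of gates not owned by $z$, and put $m_\Gamma=\prod_{c\in\Gamma}m_c$. In computing $\hat Q_zm_\Gamma$ we may set $x_c=0$ in $\hat Q_z$ for every $c\in\Gamma$, because $m_\Gamma$ already contains $x_c$. None of these couplings lies on the route to $z$.

The only occupied vertices on the path are vertices $p_c$ with $c\in\Gamma$. At each of them, the field and the couplings off the route may now be set to zero. So (12) applies and gives

$$\hat Q_z\,m_\Gamma\equiv(-1)^{\#\{c\in\Gamma:\ z\text{ below }p_c\}}\;m_\Gamma\times\begin{cases}1-2m_{c'}&\text{if }z\text{ owns gate }c',\\1&\text{if }z\text{ owns no gate.}\end{cases}$$

Apply this rule to the $k$ factors from right to left. The coefficient of $\prod_cm_c$ is $(-2)^G(-1)^{I(\varphi)}$. Summing over $\varphi$ proves the lemma. ∎

**Lemma 4.** *The matrix $\chi$ has rank $R$.*

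*Proof.* Fix a column $\Theta'$. Introduce symbols $e_z$ for its tips, with $e_z^2=0$. Let two symbols anticommute if their tips are linked, and commute otherwise. Ordered products of distinct symbols form a basis of the resulting algebra.

Let $e_Z$ be the product of all symbols in order of increasing depth. Let $E_l$ be the sum of $e_{z_l}$ over all blocks. By the definition of $\chi$,

$$E_{a_1-6s}\cdots E_{a_k-6s}=\chi_{\mathbf a\Theta'}\,e_Z.\tag{13}$$

For a type $\theta$, form the nested commutator $\mathcal B_\theta=[\cdots[[E_0,E_{l_1}],E_{l_2}],\cdots]$, with the indices in the order

$$0,\quad\theta^{-1}(1),\ 1,\quad\theta^{-1}(2),\ 2,\quad\dots,\quad\theta^{-1}(s),\ s .$$

Different blocks commute, so $\mathcal B_\theta$ is a sum of one nested commutator per block. Such a commutator is a multiple of the product of the symbols in its block. It is nonzero exactly when each new symbol anticommutes with an odd number of the earlier ones.

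Consider a block of type $\theta'$. For $l>s$, the symbol $e_{z_l}$ anticommutes only with $e_{z_0}$ and $e_{z_{\theta'(l)}}$. The parity condition for it reads $\theta'(l)\ge\theta(l)$. Since $\sum_l\theta'(l)=\sum_l\theta(l)$, these conditions force $\theta'=\theta$. In that case each $e_{z_c}$ with $1\le c\le s$ anticommutes with three earlier symbols, so the commutator is indeed nonzero.

It follows that $\prod_{\theta\in\Theta}\mathcal B_\theta$, taken in a fixed order, is a nonzero multiple of $e_Z$ if $\Theta=\Theta'$ and vanishes otherwise. Its formal expansion into words does not depend on $\Theta'$. By (13), we have found for each $\Theta$ a combination of rows of $\chi$ that is nonzero in column $\Theta$ alone. ∎

From now on we keep $R$ words for which $\chi$ is nonsingular. Thus $\mathsf M$ is a square matrix and $|\det\chi|\ge1$.

### D. Almost every temperature

**Lemma 5.** *For almost every $\beta>0$ and all sufficiently large $s$, at least $R/2$ singular values of $\mathsf M(\beta)$ are at least $e^{-3Ns}$.*

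*Proof.* We use a weak form of Cartan's estimate [16]. Suppose that $F$ is holomorphic in $|\mathrm{Im}\,\beta|<b$, with $|F|\le e^\Omega$ and $|F(0)|\ge e^{-\Omega}$. Then for each $\beta_1>0$,

$$\int_0^{\beta_1}\log^2|F|\,d\beta\le C(b,\beta_1)\,\Omega^2.\tag{14}$$

To verify this, map the strip to the unit disc by $\tanh(\pi\beta/4b)$. The interval goes to some $[0,\varrho]$ with $\varrho<1$. By Jensen's formula there are $O(\Omega)$ zeros in the disc of radius $(1+\varrho)/2$. Divide by their Blaschke factors for that disc. By Harnack's inequality, the logarithm of the modulus of the quotient is $O(\Omega)$ on $[0,\varrho]$. The logarithm of the modulus of each factor has bounded $L^2[0,\varrho]$ norm. The triangle inequality gives (14).

Take $F=\beta^{-R(N+2G)}\det\mathsf M(\beta)$. By Lemmas 3 and 4, it is holomorphic in the strip and $|F(0)|\ge J_-^{R(N+2G)}$. By Lemma 1,

$$|\mathsf M_{\mathbf a\Theta}|\le\|g_{\mathbf a}\|\le(9\kappa s)^N .$$

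This bounds $F$ for $|\beta|\ge b/2$, and the maximum principle covers $|\beta|<b/2$. We may therefore take $\Omega=CRN\log s$.

By (14), the set of $\beta\in[0,\beta_1]$ where $|F|<e^{-RNs/2}$ has measure $O(s^{-2}\log^2s)$. These measures are summable. The Borel–Cantelli lemma gives, for almost every $\beta>0$ and all large $s$,

$$|\det\mathsf M(\beta)|\ge e^{-RNs}.$$

For large $s$, every singular value is at most $R(9\kappa s)^N\le e^{Ns}$. If more than half of them were below $e^{-3Ns}$, their product would be below $e^{-RNs}$. ∎

### E. From words to spin histories

For a bounded function $\Phi$ of the history of $i$ on $[0,T/2]$, write $\psi[\Phi]=\mathbb E[\Phi\mid\sigma(0)]$.

**Lemma 6.** *There is $C_2=C_2(T,\Delta)$ such that every word has a function $\Phi_{\mathbf a}$ with*

$$|\Phi_{\mathbf a}|\le e^{C_2Ns},\qquad\|\psi[\Phi_{\mathbf a}]-g_{\mathbf a}\|\le e^{-5Ns}.$$

*Proof.* Put $N_l=a_1+\dots+a_{l-1}$ and consider the ordered product of finite differences

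$$g(\delta)=\delta^{-N}\prod_{l=1}^k\Big[\sum_{d=0}^{a_l}(-1)^{a_l-d}\binom{a_l}{d}\,y\big((N_l+d)\delta\big)\Big]1 .$$

The $l$th bracket is $\delta^{a_l}y_{a_l}+O(\delta^{a_l+1})$. Hence $g$ is holomorphic for $|\delta|\le\delta_0=1/(2\kappa N)$, and $g(0)=g_{\mathbf a}$. On the boundary circle each $y$ has norm at most two. So $\|g\|\le(8\kappa N)^N$ throughout the disc.

For real $0<\delta\le\min(\delta_0,T/2N)$, the times in each product are nondecreasing and lie in $[0,T/2]$. By (5), $g(\delta)=\psi[\Phi^\delta]$ for a function with $|\Phi^\delta|\le(2/\delta)^N$.

It remains to extrapolate to $\delta=0$. For an integer $P$, set $\delta_1=P^{-1}\min(\delta_0/6,T/2N)$ and

$$\Phi_{\mathbf a}=\sum_{d=1}^P(-1)^{d+1}\binom Pd\Phi^{d\delta_1}.$$

Up to sign, $g(0)-\psi[\Phi_{\mathbf a}]$ is the $P$th finite difference of $g$ with step $\delta_1$. Cauchy's estimate bounds it by

$$\delta_1^P\,P!\,(2/\delta_0)^P(8\kappa N)^N\le3^{-P}(8\kappa N)^N.$$

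Also $|\Phi_{\mathbf a}|\le2^P(2/\delta_1)^N$. Since $\log N=O(s)$, taking $P$ to be a large constant multiple of $Ns$ gives both bounds. ∎

### F. The lower bound

Fix $\beta$ as in Lemma 5 and let $\pi$ be a Gibbs measure. For each target define

$$\xi_\Theta(\sigma)=\frac{2^{-|U|}\prod_{v\in Z\cup B}\sigma_v}{\pi\big((\sigma_v)_{v\in U}\mid(\sigma_v)_{v\notin U}\big)} .$$

The Gibbs property gives $|\xi_\Theta|\le e^{2\beta(\Delta+1)|U|}\le e^{CN}$, with $C$ depending only on $\beta$ and $\Delta$.

The scalar product with $\xi_\Theta$ in $L^2(\pi)$ extracts the coefficient of $\sigma_{Z\cup B}$ in the variables of $U$, and then averages over the other spins. For $g_{\mathbf a}$, Lemma 2 shows that this coefficient does not depend on the other spins. Therefore

$$\langle g_{\mathbf a},\xi_\Theta\rangle_\pi=\mathsf M_{\mathbf a\Theta}.$$

By Lemma 5 there is a subspace $\mathcal E\subset\mathbb R^R$ of dimension at least $R/2$ whose unit vectors $x$ satisfy

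$$e^{-3Ns}\le|x^{\mathsf T}\mathsf M|\le\sqrt R\,e^{CN}\Big\|\sum_{\mathbf a}x_{\mathbf a}g_{\mathbf a}\Big\|_{L^2(\pi)}.$$

Lemma 6 and the bound $R\le e^N$ then give, for large $s$,

$$\Big\|\sum_{\mathbf a}x_{\mathbf a}\psi[\Phi_{\mathbf a}]\Big\|_{L^2(\pi)}\ge e^{-4Ns}.\tag{15}$$

We finish with the classical rank argument for hidden Markov models [17]. Let $\Phi^\pm_{\mathbf a}$ be $\Phi_{\mathbf a}$ evaluated on the half history $t\mapsto\sigma_i(T/2\pm t)$. Every Gibbs measure is reversible for the rates (1) [18, Ch. IV]. Together with the Markov property at time $T/2$, this gives

$$\mathsf H_{\mathbf a\mathbf a'}:=\sum_{X_i}\mu(X_i|X_j)\,\Phi^-_{\mathbf a}\Phi^+_{\mathbf a'}=\big\langle\psi[\Phi_{\mathbf a}],\psi[\Phi_{\mathbf a'}]\big\rangle_\pi .$$

Define $\tilde{\mathsf H}$ in the same way from a closure with $D$ states and error at most $\varepsilon$. Given $\sigma_i(T/2)$, the density $\tilde\mu$ is a scalar product in $\mathbb R^D$ of a function of the past and a function of the future. Hence $\tilde{\mathsf H}$ has rank at most $2D$.

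If $D<R/4$, some unit vector $x\in\mathcal E$ lies in the kernel of $\tilde{\mathsf H}$. By (15) and Lemma 6,

$$e^{-8Ns}\le x^{\mathsf T}(\mathsf H-\tilde{\mathsf H})x\le\varepsilon\,R\,e^{2C_2Ns}.$$

This is impossible when $\ell\ge C_3s^32^s$, for a suitable constant $C_3$.

Take the largest $s$ satisfying that inequality. Then $s\sim\log_2\ell$ and $2^s\ge c\,\ell/s^3$. By (9),

$$\log D(\varepsilon)\ge2^s\log s!-\log4\ge c'\,\frac{\ell\log\log\ell}{(\log\ell)^2}.$$

No constant or threshold depends on the choice of $\pi$. This proves part (b). ∎

## VI. Comparison with the Chain and with a Quench

### A. One dimension

The chain is one of the two analytical tests of the CME in [4]. For a chain, Section IV allows $V=2\Lambda+2$ and $\lambda=2T$. Choose

$$\Lambda=n=\lceil C\sqrt{\ell/\log\ell}\,\rceil,\qquad q=\lceil4\kappa T\rceil,\qquad m=\lceil C\ell\rceil .$$

For large $C$, the error (7) is below $\varepsilon/2$, and (8) gives

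$$\log D(\varepsilon)=O\big(\sqrt{\ell\log\ell}\big).$$

The exponent $1/2$ agrees with the one found for spatial cuts in [12]. The branching assumption in part (b) therefore cannot be dropped. Tests on a chain underestimate the cost of high accuracy on a Bethe lattice.

### B. Late times after a quench

The simulations of [4] start with all spins up. Keep $X_j\equiv+1$, and suppose that the law of the cavity tree converges weakly to a Gibbs measure. This holds for ferromagnetic couplings with that initial condition [18, Chs. III–IV].

By the truncation estimate of Section III, the law of the history of $i$ on $[t,t+T]$ then converges in total variation to its equilibrium law. Summing a closure over the history before $t$ leaves a closure on this window with the same number of states.

Suppose that a closure has error at most $\varepsilon$ on every window of length $T$. For large $t$, it yields a closure of the equilibrium message with error at most $2\varepsilon$. For the trees, couplings and temperatures of part (b), it therefore obeys the same lower bound, with a smaller constant.

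## VII. Conclusions

Adding hidden states to the Cavity Master Equation can reduce its error faster than any power of their number. For equilibrium Glauber dynamics on the Bethe lattice, at almost every temperature, Eq. (4) gives the best possible rate. In particular, no finite linear closure is exact there, and exponential convergence in $D$ cannot persist in total variation. The obstruction is present in the paramagnetic phase of a ferromagnet and on arbitrarily short fixed windows, so it requires neither criticality nor glassiness.

The result is asymptotic and concerns the whole law of a spin history. It does not exclude faster convergence for a single observable such as the magnetization. The upper bound constructs a closure, but does not show that a self-consistent truncation algorithm finds it.

We have not removed the exceptional set of temperatures, proved the lower bound during the initial transient of a quench, or treated the unbounded degrees of Erdős–Rényi graphs.
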